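\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}^{\mathsf T}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\sm}{\sigma_{\mathrm m}}
\newcommand{\rmon}{r_{\mathrm m}}
\newcommand{\cut}{\operatorname{cut}}

\title{Capacity Allocation for Locally Routed Network Flows:
Sharp Approximation Thresholds on Acyclic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how well link capacities can be allocated in polynomial time to protect an acyclic, locally routed network flow against capacity losses. Yaz{\i}c{\i}o\u{g}lu, Roozbehani, and Dahleh proposed a linear program for this task, where the allocation has to work under every local routing policy. We show that, once some nodes are closed by a minimum cut computation, their program comes within a factor $n$ of the best allocation, where $n$ is the number of non-destination nodes. Our main result is that this factor cannot be lowered to $n-n^{\epsilon}$ for any $\epsilon\in(0,1)$ unless P\,=\,NP, even with one origin and one destination. Both statements hold for the distance to the first link failure (safety margin) and for the distance to a systemic failure (resilience). If the policies are known to be monotone in the inflow, then the threshold for the safety margin is halved. We give an algorithm with ratio $n/2+1$, and we show that the ratio $n/2-n^{\epsilon}$ is NP-hard to achieve when multiple origins are allowed. Finally, for capacities written in binary, the least capacity reduction that makes a network safe is NP-hard to approximate within $2^{n^{\kappa}}$ for every constant $\kappa$.
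\end{abstract}

\section{Introduction}

Infrastructure networks are often operated by agents who see only their immediate surroundings, and a small loss of capacity can then start a cascade of failures. Accordingly, there is a body of work on the resilience of distributed routing (e.g., \cite{Como13,Savla14}), on the damage that adversarial routing can cause (e.g., \cite{Wu24}), and on improving a network by restricting it (e.g., \cite{Motter04,Roughgarden06}). In \cite{YRD16}, Yaz{\i}c{\i}o\u{g}lu, Roozbehani, and Dahleh showed that, for a feasible inflow on an acyclic network, a suitable reduction of the link capacities prevents failures under every local routing policy. They also posed two problems for choosing the reduction, namely the robust safety problem and the minimal reduction problem. Both are made tractable by a sufficient condition: no node should have more incoming than outgoing capacity. The same condition is used to design speed limits in \cite{YRD16b}. This condition can be very conservative. On a directed path with $n$ links, the resulting allocation tolerates only a $1/n$ fraction of the disturbance that the untouched path tolerates. Hence, one may expect a better method to exist.

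In this paper, we determine how much better an efficient method can be on acyclic networks with $n$ non-destination nodes, assuming P\,$\neq$\,NP. If every local routing policy is allowed, as in \cite{YRD16}, then the best approximation ratio is $(1-o(1))n$, for both the safety margin and the resilience. This ratio is attained by the program of \cite{YRD16} after a pruning step. If only the policies that are monotone in the inflow are allowed, then the best ratio for the safety margin, over networks with any number of origins, is $(1/2+o(1))n$. This ratio is attained by relaxing the sufficient condition at one carefully chosen node. The two thresholds differ because a non-monotone policy can create a surge while the network fills up. We also show that the exact minimal reduction problem does not admit even an exponential ratio.

The closest earlier works are \cite{YRD16,YRD16b}, which do not compare their allocations with optimal ones. In \cite{Como13,Savla14}, the capacities are fixed and the routing policy is designed. We use their cut upper bound on resilience, and a monotonicity condition on the response to the inflow also appears in \cite{Savla14}. In \cite{Wu24}, worst-case routing for fixed capacities is computed in a related model. The form of our question is borrowed from Roughgarden \cite{Roughgarden06}, who showed that a trivial algorithm has the best possible ratio for removing links under selfish routing, unless P\,=\,NP. That result concerns latency at an equilibrium, and our constructions and algorithm are different.

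The paper proceeds as follows: Section \ref{prelim} collects some facts on flows and cuts. Section \ref{model} recalls the model and states the allocation problems. Section \ref{main} contains the results and their proofs. Section \ref{conclusion} closes with the remaining questions.

\section{Preliminaries}
\label{prelim}

\subsection{Notation}
Throughout, $\G=(\V,\E)$ is an acyclic directed multi-graph without isolated nodes. Nodes without incoming links are origins, and nodes without outgoing links are destinations. The set of non-destination nodes is $\N$, and $n=|\N|$. The nodes are ordered so that every link goes from an earlier node to a later one. As such, every link that leaves the last node of a set also leaves the set. The links leaving $v$ form the set $\E_v^+$.

For $x\in\mathbb{R}^{\E}$ and $A,B\subseteq\V$, let $x(A,B)$ be the sum of $x$ over the links from $A$ to $B$, and let
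\[
x^+(A)=x(A,\V\setminus A),\qquad x^-(A)=x(\V\setminus A,A).
\]
We omit the braces for singletons, and we write $x_{vw}$ for $x(v,w)$. For a vector $\xi$ indexed by nodes, $\xi(A)=\sum_{v\in A}\xi_v$. Vector inequalities are entrywise, and $[\zero,C]=\{x\mid\zero\leq x\leq C\}$. A link is \emph{open} if its capacity is positive, and \emph{closed} otherwise.

\subsection{Flows and cuts}
We use two standard forms of the max-flow min-cut theorem \cite{FF62}. First, for $C\in\mathbb{R}_+^{\E}$ and supplies $\xi\in\mathbb{R}_+^{\N}$, there exists $x\in[\zero,C]$ with $x^+(v)-x^-(v)=\xi_v$ for all $v\in\N$ if and only if
\begin{equation}
\label{gale}
\xi(U)\leq C^+(U),\quad\forall U\subseteq\N .
\end{equation}
Such an $x$ can be found in polynomial time. Minimizing $C^+(U)-\xi(U)$ subject to $A\subseteq U\subseteq B$ is a minimum cut computation. When $\xi$ is the external inflow $\lambda$, which vanishes outside the origins, we call $x$ a \emph{balanced flow}.

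Second, a \emph{preflow} is a vector $g\in[\zero,C]$ such that $g^+(v)\leq\lambda_v+g^-(v)$ for all $v\in\N$. For $v\in\N$, let $\phi_C(v)$ be the maximum of $\lambda_v+g^-(v)$ over all preflows. Then,
\begin{equation}
\label{peak}
\phi_C(v)=\min_{U\subseteq\N:\,v\in U}\ \lambda(U)+C^-(U).
\end{equation}
Note that $\phi_C(v)$ is nondecreasing in $C$ and, since $\G$ is acyclic, it does not depend on the capacities in $\E_v^+$. We call $v$ \emph{active} if $\phi_C(v)>0$, that is, if a possibly trivial path of open links leads to $v$ from an origin with positive inflow.

\section{System Model}
\label{model}
In this section, we recall the model of \cite{YRD16} and define the objectives.

\begin{definition}[Local Routing Policy]
A local routing policy $\R$ specifies, for each $v\in\N$, each vector $C_{\E_v^+}$ of outgoing capacities, and each inflow $\mu\geq0$, a vector $\R^v(C_{\E_v^+},\mu)\in\mathbb{R}_+^{\E_v^+}$ whose entries sum to $\mu$. This vector must be at most $C_{\E_v^+}$ whenever $\mu\leq C^+(v)$. The policy is \emph{monotone} if every $\R^v(C_{\E_v^+},\mu)$ is entrywise nondecreasing in $\mu$.
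\end{definition}

For instance, the proportional routing, which splits $\mu$ in proportion to the capacities (and evenly if they all vanish), is monotone.

\begin{definition}[Locally Routed Network Flow]
The system $(\G,C,\R,\lambda)$ starts from $C(0)=C$ and $f(0)=\zero$. The inflow $\mu_v(t)$ is $\lambda_v$ plus the sum of $f_e(t)$ over the links entering $v$. A link $e=(v,w)$ fails at time $t$ if
\begin{enumerate}
\item $\R^v_e(C_{\E_v^+}(t),\mu_v(t))>C_e(t)$, or
\item $f_e(t)>0$, $w\in\N$, and $C_{\E_w^+}(t)=\zero$.
\end{enumerate}
In that case, $C_e(t+1)=f_e(t+1)=0$. Otherwise, $C_e(t+1)=C_e(t)$ and $f_e(t+1)=\R^v_e(C_{\E_v^+}(t),\mu_v(t))$. The system is \emph{transferring} if $(C(t),f(t))$ converges to some $(C^\infty,f^\infty)$ such that $f^\infty\leq C^\infty$ is a balanced flow. It is \emph{safely transferring} if also $C^\infty=C$.
\end{definition}

An \emph{instance} consists of $\G$, available capacities $\bar C$, and an inflow $\lambda\neq\zero$ that admits a balanced flow. All numbers are rational and written in binary. An \emph{allocation} is any $C\in[\zero,\bar C]$.

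\begin{definition}[Safety Margin and Resilience]
An allocation $C$ is \emph{safe} if $(\G,C,\R,\lambda)$ is safely transferring for every local routing policy $\R$. Its \emph{safety margin} $\sigma(C)$ is the infimum of $\one\delta$ over all $\delta\in[\zero,C]$ such that $C-\delta$ is not safe. Its \emph{resilience} $r(C)$ is the infimum of $\one\delta$ over all $\delta\in[\zero,C]$ such that $(\G,C-\delta,\R,\lambda)$ is non-transferring for some $\R$. Restricting $\R$ to monotone policies defines \emph{m-safe} allocations, $\sm(C)$, and $\rmon(C)$.
\end{definition}

An algorithm has \emph{ratio} $\alpha$ for one of these four objectives if it returns an allocation whose value is at least $1/\alpha$ times the value of every allocation. Let
\[
\gamma=\min\{\bar C^+(U)-\lambda(U)\mid U\subseteq\N,\ \lambda(U)>0\}.
\]
A disturbance of size arbitrarily close to $\gamma$, or smaller, can violate (\ref{gale}) and leave no balanced flow (cf. \cite{Como13,Savla14}). Hence, every allocation satisfies
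\begin{equation}
\label{chain}
\sigma\leq r\leq\rmon\leq\gamma,\qquad\sigma\leq\sm\leq\rmon .
\end{equation}

The robust safety problem of \cite{YRD16} can be written as the linear program of maximizing $\rho$ over all allocations such that
\begin{equation}
\label{lp}
\lambda_v+C^-(v)+\rho\leq C^+(v)
\end{equation}
for all $v\in\N$. The minimal reduction problem of \cite{YRD16} minimizes a weighted sum of the entries of $\bar C-C$ subject to (\ref{lp}) with $\rho=0$. In the \emph{exact} minimal reduction problem, we minimize $\one(\bar C-C)$ over all safe allocations.

\begin{remark}
In \cite{YRD16}, safety is required for all inflows in $[\zero,\lambda]$. Our theorems also hold under that convention, since the guarantees proved below remain valid for smaller inflows and the attacks use $\lambda$ itself.
\end{remark}

\section{Main Results}
\label{main}
In this section, we show the following for acyclic networks, where the negative statements assume P\,$\neq$\,NP:
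\begin{enumerate}
\item After a pruning step, the linear program has ratio $n$. For $\sigma$ and $r$, no polynomial-time algorithm has ratio $n-n^\epsilon$.
\item For $\sm$, the ratio $n/2+1$ is achievable in polynomial time, but $n/2-n^\epsilon$ is not when multiple origins are allowed.
\item The exact minimal reduction problem cannot be approximated within $2^{n^\kappa}$ in polynomial time.
\end{enumerate}

We first reduce safety to a property of the dynamics without failures. The \emph{free trajectory} of $\R$ under $C$ is given by $f(0)=\zero$ and $f_{\E_v^+}(t+1)=\R^v(C_{\E_v^+},\mu_v(t))$. We say that $\R$ \emph{overloads} $v\in\N$ if $\mu_v(t)>C^+(v)$ at some time on this trajectory. A node $v\in\N$ is \emph{essential} if $f^+(v)>0$ for every balanced flow $f\leq\bar C$.

\begin{lem}
\label{free}
An allocation is safe (m-safe) if and only if no policy (no monotone policy) overloads a node. If all nodes in $\N$ are essential, then $r=\sigma$ and $\rmon=\sm$.
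\end{lem}
\begin{proof}
Each of the two failure conditions requires a node whose inflow exceeds its outgoing capacity. Hence, the system follows the free trajectory up to the time of the first overload. If there is no overload, then no link fails, and induction along the node order shows that the flow becomes constant and balanced.

Suppose that a first overload occurs at $v$. Modify the policy to be proportional whenever the inflow of a node exceeds its outgoing capacity. This preserves monotonicity and does not affect the trajectory up to that time. If $C^+(v)>0$, then all open links leaving $v$ now fail. If $C^+(v)=0$, then either $\lambda_v>0$ and there is no balanced flow, or an open link entering $v$ fails. In every case, the system is not safely transferring and $v$ is left without outgoing capacity. If $v$ is essential, then the system is non-transferring. Applying this to $C-\delta$ gives the second claim.
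\end{proof}

\begin{lem}
\label{mono}
An allocation $C$ is m-safe if and only if $\phi_C(v)\leq C^+(v)$ for all $v\in\N$. Furthermore, for any $\rho>0$, we have $\sm(C)\geq\rho$ if and only if
\begin{equation}
\label{mm}
\phi_C(v)+\rho\leq C^+(v)\quad\text{for every active }v\in\N .
\end{equation}
In particular, $\sm(C)$ can be computed in polynomial time.
\end{lem}
\begin{proof}
Under a monotone policy, the free trajectory is nondecreasing in $t$ by induction. Hence, the flow leaving $v$ at time $t\geq1$ is $\mu_v(t-1)\leq\mu_v(t)$. If there is no overload before time $t$, then $f(t)$ is therefore a preflow, and $\mu_v(t)\leq\phi_C(v)$. As such, the first condition excludes overloads.

Conversely, let $g$ be a preflow with $\lambda_v+g^-(v)>C^+(v)$. At each $u\in\N$, let $\R^u(C_{\E_u^+},\cdot)$ interpolate linearly between $\zero$, $g_{\E_u^+}$, and $C_{\E_u^+}$, and let $\R$ be proportional at all other arguments. This policy is monotone. By induction along the node order, eventually $f(t)\geq g$, so $v$ is overloaded.

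Since $\phi_{C-\delta}\leq\phi_C$, (\ref{mm}) implies that $C-\delta$ is m-safe whenever $\one\delta\leq\rho$. If (\ref{mm}) fails at an active $v$, then a disturbance smaller than $\rho$ on $\E_v^+$ brings $C^+(v)$ below $\phi_C(v)$ without changing the latter.
\end{proof}

\emph{Example (Surge)}: Lemma \ref{mono} fails without monotonicity. Let an origin $s$ have inflow $4$. Let the link $(s,x)$ have capacity $3$, let $(s,u)$ and $(u,x)$ have capacity $1$, and let $(x,z)$, $(x,y)$, $(y,z)$, and a link from $z$ to the destination have capacity $4$. These capacities are m-safe. However, $\mu_x(1)=3$ and $\mu_x(2)=4$. If $x$ sends an inflow of $3$ to $y$ and an inflow of $4$ to $z$, then $\mu_z(3)=7$.

\subsection{A Guarantee for the Linear Program}

A single node with a tiny outgoing capacity makes the value of the linear program tiny, even if that node is not needed. Our first theorem shows that closing a suitable set of nodes repairs this.

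\begin{theorem}
\label{lpthm}
For any instance, one can find in polynomial time a set $T\subseteq\N$ with $\lambda(T)=0$ and an allocation $C$ that closes all links incident to $T$ and satisfies (\ref{lp}) on $\N\setminus T$ with $\rho=\gamma/n$. Any such allocation has $\sigma(C)\geq\gamma/n$. Consequently, the ratio $n$ is achievable for $\sigma$, $r$, $\sm$, and $\rmon$.
\end{theorem}
\begin{proof}
The value $\gamma$ is found by one minimum cut computation per origin. Let $\rho=\gamma/n$, and let $T$ minimize $\bar C^+(T)-\rho|T|$ over the subsets of $\{v\in\N\mid\lambda_v=0\}$. Comparison with the empty set gives $\bar C^+(T)\leq\rho|T|$. Once the links incident to $T$ are closed, the capacity leaving any $U\subseteq\N\setminus T$ is at least
\[
\bar C^+(U\cup T)-\bar C^+(T).
\]
If $\lambda(U)=0$, this is at least $\rho|U|$ by the choice of $T$. Otherwise, it is at least $\lambda(U)+\gamma-\rho|T|\geq\lambda(U)+\rho|U|$. Hence, (\ref{gale}) holds for the supplies $\lambda_v+\rho$ on $\N\setminus T$, and we take the resulting flow as $C$.

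If $\one\delta\leq\rho$, then $C-\delta$ satisfies (\ref{lp}) on $\N$ with $0$ in place of $\rho$. No first overload can occur under such capacities, so $C-\delta$ is safe (this is \cite[Lemma IV.1]{YRD16}). The last claim follows from (\ref{chain}).
\end{proof}

\subsection{Hardness of Improving the Guarantee}

Our next result shows that Theorem \ref{lpthm} is asymptotically optimal, including the leading constant. We construct a network with many identical nodes, each of which needs some spare outgoing capacity. Unless the allocation solves an independent set problem, the spare capacities of all these nodes can be exploited together.

Let $H=(W,F)$ be a simple undirected graph with $F\neq\emptyset$, and let $2\leq j\leq|W|$. Deciding whether $H$ has an independent set of $j$ vertices is NP-complete \cite{GJ79}. Adding an isolated vertex and raising $j$ by one preserves the answer, so we assume that $|W|+|F|<2j$. For an integer $M\geq4$, let
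\begin{gather*}
c=16j+3,\qquad p=jc-1,\qquad L=2(Mp+3),\\
d_a=jL+Mp,\qquad d_b=(|W|+|F|-j)L,
\end{gather*}
and let $D=d_a+d_b$. Note that $L\leq d_b\leq(j-1)L$.

\begin{definition}[Core]
The core consists of the following nodes and links.
\begin{enumerate}
\item Two nodes $a$ and $b$ have one outgoing link each, with capacities $d_a+1$ and $d_b+1$, respectively.
\item Each $w\in W$ is a node with links of capacity $D+1$ to $a$ and to $b$.
\item For each vertex and each edge of $H$, there is a \emph{feeder} $x$ with demand $d_x=L$. It has a link of capacity $L+1$ to that vertex, or to each end of that edge.
\item There is a set $P$ of $M$ \emph{probes}. Each probe $x$ has demand $d_x=p$ and a link of capacity $c$ to every $w\in W$.
\end{enumerate}
The feeders and probes form the set $X$, and $d(X)=D$. A \emph{completion} is an instance that contains the core, has no further links leaving core nodes or entering $W\cup\{a,b\}$, and in which every balanced flow $f$ satisfies
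\begin{equation}
\label{compl}
f^+(x)\leq d_x,\ \forall x\in X,\qquad\sum_{x\in X}f^+(x)\geq D-2 .
\end{equation}
\end{definition}

All core nodes of a completion are essential. Indeed, (\ref{compl}) forces flow through each $x\in X$, and hence through each $w\in W$. It also forces at least $d_a-3$ units through $a$ and at least $d_b-3$ units through $b$.

For an independent set $I$ of $j$ vertices, define an allocation $C^I$ as follows. Each probe keeps only its links to $I$. Each edge feeder keeps only one link, to an end outside $I$. Each $w\in I$ keeps only its link to $a$, and each $w\in W\setminus I$ keeps only its link to $b$. The kept links, and all other links, have their full capacities. Let $X_a$ consist of the probes and the feeders of the vertices in $I$, and let $X_b=X\setminus X_a$, so that $d(X_a)=d_a$ and $d(X_b)=d_b$. Consider any free trajectory under $C^I-\delta$, where $\one\delta\leq1$, and suppose that $\mu_x(t)\leq d_x$ for all $x\in X$ and all $t$. Since $(C^I)^+(x)=d_x+1$ and $(C^I)^+(w)=D+1$, no node in $X\cup W$ is overloaded. Hence, their closed links carry no flow, and
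\begin{equation}
\label{yes}
\mu_a(t+2)=\sum_{x\in X_a}\mu_x(t),\quad\mu_b(t+2)=\sum_{x\in X_b}\mu_x(t).
\end{equation}
Consequently, no core node is overloaded.

We call an allocation $C$ \emph{revealing} if
\[
S=\{w\in W\mid 4j\,C_{wb}<C^+(w)\}
\]
is an independent set of $H$ with at least $j$ vertices. This can be checked in polynomial time. The next lemma shows that, under any other allocation with margin $\rho$, the flows that can be steered to $a$ and to $b$ add up to $M\rho$ more than the flow entering the core.

\begin{lem}
\label{core}
Let $C$ be a non-revealing allocation on a completion, and let $\sm(C)\geq\rho$ for some $\rho\in(0,1]$. Let $f$ be the limiting flow under the proportional routing, let $\nu_x=f^+(x)$, let $q_w$ be the flow of $f$ from the feeders to $w$, and let $\theta_w=C_{wb}/C^+(w)$. Then,
\begin{equation}
\label{room}
C^+(x)\geq\nu_x+\rho,\qquad C^+(w)\geq q_w+C(P,w)
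\end{equation}
for all $x\in P$ and $w\in W$. Furthermore, there exist vectors $g^a,g^b$ on the links leaving $P$, both between $\zero$ and $C$, with
\begin{equation}
\label{budget}
g^a(x,W)\leq\nu_x,\quad g^b(x,W)\leq\nu_x-3,\quad\forall x\in P,
\end{equation}
such that $y^a_w=(1-\theta_w)q_w+g^a(P,w)$ and $y^b_w=\theta_wq_w+g^b(P,w)$ satisfy $y^a_w\leq C_{wa}$, $y^b_w\leq C_{wb}$, and
\begin{equation}
\label{gain}
y^a(W)+y^b(W)\geq\nu(X)+M\rho .
\end{equation}
\end{lem}
\begin{proof}
Since $C$ is m-safe, $f\leq C$ is a balanced flow. Due to (\ref{compl}), $q_w>0$, so $\theta_w$ is well defined, and $\nu_x\geq p-2>c$ for every probe. The first inequality in (\ref{room}) follows from (\ref{mm}). For the second, keep $f$ upstream of $X$ and on the links leaving the feeders, let every probe $x$ send $C_{xw}\leq\nu_x$ to $w$, and put zero on all other links. This is a preflow, so Lemma \ref{mono} applies.

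Next, we show that $S=\{w\mid\theta_w<\frac1{4j}\}$ and $S'=\{w\mid1-\theta_w<\frac1{4j}\}$ have at most $j-1$ elements each. Note that $q(W)/(4j)<L/2$. Suppose that $|S|\geq j$. Since $C$ is not revealing, $S$ contains both ends of an edge of $H$. Hence, at least $j+1$ feeders have all their links into $S$, and (\ref{compl}) gives $q(S)\geq(j+1)L-2$. Since $f$ is proportional,
\[
f^-(a)\geq\sum_{w\in S}(1-\theta_w)q_w>q(S)-\frac L2\geq d_a+1,
\]
which exceeds the outgoing capacity of $a$. Similarly, $|S'|\geq j$ would give $f^-(b)>jL-2-L/2\geq d_b+1$.

For each probe $x$, let
\[
A_x=\sum_{w\in W}(1-\theta_w)C_{xw},\qquad B_x=\sum_{w\in W}\theta_wC_{xw}.
\]
We have $C(x,W\setminus S)\geq p-2-(j-1)c=16j$, so $B_x\geq4$. Using $S'$ in the same way gives $A_x\geq4$. Define
\begin{align*}
g^a_{xw}&=(1-\theta_w)C_{xw}\min\{1,\nu_x/A_x\},\\
g^b_{xw}&=\theta_wC_{xw}\min\{1,(\nu_x-3)/B_x\}.
\end{align*}
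Then (\ref{budget}) holds, and (\ref{room}) gives $y^a_w\leq(1-\theta_w)C^+(w)=C_{wa}$ and $y^b_w\leq\theta_wC^+(w)=C_{wb}$. Finally, $g^a(x,W)+g^b(x,W)$ equals
\[
\min\{A_x+B_x,\ A_x+\nu_x-3,\ \nu_x+B_x,\ 2\nu_x-3\}.
\]
Each of the four terms is at least $\nu_x+\rho$, the first because $A_x+B_x=C^+(x)$. Summing over the probes and adding $q(W)$ yields (\ref{gain}).
\end{proof}

\begin{theorem}
\label{hard}
Let $\epsilon\in(0,1)$. Unless P\,=\,NP, no polynomial-time algorithm has ratio $n-n^\epsilon$ for $\sigma$ or for $r$. This holds even for acyclic networks with one origin, one destination, at most seven links on any path, and polynomially bounded integer data.
\end{theorem}
\begin{proof}
Add to the core an origin $s$ with inflow $D$, three nodes $u,b',z$, and a destination. The origin has a link of capacity $L$ to each feeder, a link of capacity $p-3$ to each probe, and a link of capacity $3M$ to $u$. The node $u$ has a link of capacity $3$ to each probe. Both $s$ and $u$ have a link of capacity $1$ to $z$. The outgoing links of $a$ and $b$ lead to $z$ and $b'$, respectively. Finally, $b'$ has a link of capacity $d_b+1$ to $z$, and $z$ has a link of capacity $D+1$ to the destination.

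A balanced flow exists, since the full demands can be sent into $W$ and divided there in the ratio $d_a:d_b$. The capacity entering each $x\in X$ is $d_x$, and only the two unit links bypass $X$. Hence, this instance is a completion. Due to (\ref{compl}), every balanced flow has
\begin{equation}
\label{clock}
1\leq f_{ux}\leq3,\quad\forall x\in P .
\end{equation}
As such, all nodes are essential, and $r=\sigma$ by Lemma \ref{free}.

1) \emph{If $I$ is an independent set of $j$ vertices, then $\sigma(C^I)\geq1$.} Consider any policy under $C^I-\delta$ with $\one\delta\leq1$. Since $(C^I)^+(s)=D+1$ and $(C^I)^+(u)=3M+1$, neither $s$ nor $u$ is overloaded. Hence, $\mu_x(t)\leq d_x$ on $X$, (\ref{yes}) holds, and neither a core node nor $b'$ is overloaded. The flow on each link leaving $s$ or $u$ is first zero and then constant. Accordingly, each $\mu_x(t)$ and each flow on a unit link is at most its final value, and these final values sum to $D$. In light of (\ref{yes}), each $x\in X$ contributes only once to $\mu_z(t)$. Hence, $\mu_z(t)\leq D$, and $z$ is not overloaded either.

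2) \emph{If $C$ is not revealing, then $\sigma(C)\leq1/M$.} Suppose that $\rho=\min\{\sigma(C),1\}$ is positive, and apply Lemma \ref{core}. Fix $\eta\in(0,1)$. We prescribe a policy at the probes and on $W$ for finitely many inflows, and we let it be proportional elsewhere. As such, $s$, $u$, and the feeders route as in $f$. Due to (\ref{clock}), each probe $x$ has
\[
\nu_x-3\leq\mu_x(1)<\nu_x,\qquad\mu_x(t)=\nu_x,\ \forall t\geq2 .
\]
Since these two inflows differ, they can be routed independently. For the first inflow, (\ref{room}) and (\ref{budget}) allow us to choose a split $g'$ with $g^b\leq g'\leq C$ and $g'(x,W)=\mu_x(1)$ for all $x\in P$. This gives $\mu_w(2)=q_w+g'(P,w)$.

For the second inflow, let $Q$ be the polytope of vectors $g$ on the links leaving $P$ such that $\zero\leq g\leq C$ and $g(x,W)=\nu_x$ for all $x\in P$. Some point of $Q$ dominates $g^a$. Since $c<\nu_x<C^+(x)$, every probe has at least two open links, and its proportional split lies strictly between zero and the capacity on each of them. Hence, $g(P,w)$ is not constant on $Q$ when $C(P,w)>0$. The points of $Q$ that satisfy $g(P,w)\neq g'(P,w)$ for all such $w$ are therefore dense in $Q$. We choose one of them, $g''$, with $g''\geq(1-\eta)g^a$. This gives $\mu_w(3)=q_w+g''(P,w)$.

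Now consider $w\in W$. Due to (\ref{room}), both $\mu_w(2)$ and $\mu_w(3)$ are at most $C^+(w)$. Furthermore,
\begin{align*}
y^b_w&\leq\min\{\mu_w(2),C_{wb}\},\\
(1-\eta)y^a_w&\leq\min\{\mu_w(3),C_{wa}\}.
\end{align*}
If $C(P,w)>0$, then $\mu_w(2)\neq\mu_w(3)$. In that case, we let $w$ send at least $y^b_w$ to $b$ under the inflow $\mu_w(2)$, and at least $(1-\eta)y^a_w$ to $a$ under the inflow $\mu_w(3)$. If $C(P,w)=0$, then both inflows equal $q_w$, and the proportional split meets both requirements. Consequently, $\mu_b(3)\geq y^b(W)$ and $\mu_a(4)\geq(1-\eta)y^a(W)$.

The path from $b$ to $z$ is one link longer than the path from $a$, so these two amounts arrive together. Since $\nu(X)+f_{sz}+f_{uz}=D$, (\ref{gain}) implies
\begin{align*}
\mu_z(5)&=\mu_b(3)+\mu_a(4)+f_{sz}+f_{uz}\\
&\geq D+M\rho-\eta\,y^a(W).
\end{align*}
On the other hand, $C$ is safe, so $\mu_z(5)\leq D+1$ by Lemma \ref{free}. Letting $\eta\to0$ gives $\rho\leq1/M<1$, which proves the claim.

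3) We have $n-M\leq4j+6$. Choose $M$, polynomial in $j$, such that $M^\epsilon>4j+6$. Then $n-n^\epsilon<M$. If $H$ has an independent set of $j$ vertices, then an algorithm with ratio $n-n^\epsilon$ returns an allocation of value greater than $1/M$, which must be revealing. Otherwise, no allocation is revealing. Hence, such an algorithm decides the independent set problem.
\end{proof}

\subsection{Halving the Ratio under Monotone Routing}

The proof of Theorem \ref{hard} relies on a surge, which monotone policies cannot create. In light of (\ref{peak}) and Lemma \ref{mono}, a node $z$ is then protected as soon as its outgoing capacity exceeds $\lambda(U)+C^-(U)$ for some set $U$ that contains $z$. Hence, the spare capacities inside $U$ need not be passed further downstream. We show that using this observation at a single node halves the ratio.

\begin{theorem}
\label{alg}
On acyclic networks, there exists a polynomial-time algorithm with ratio $n/2+1$ for $\sm$.
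\end{theorem}
\begin{proof}
We first describe a procedure that takes a number $R>0$ and returns an allocation with $\sm(C)\geq\rho$, where
\[
\rho=\frac{2R}{n+1}\leq R,
\]
provided that some allocation $C^*$ has $\sm(C^*)\geq R$. In Steps 1 and 2, being active refers to $C^*$.

1) \emph{Pruning.} Repeatedly delete any non-destination node whose available capacity to the remaining nodes is less than $R$. Due to (\ref{mm}), an active node has at least $R$ units of outgoing capacity under $C^*$, all of it toward active nodes and destinations. Hence, no active node is deleted, and (\ref{mm}) still holds for $C^*$. In particular, no node with positive external inflow is deleted. We close the deleted links and work in the remaining network, where $|\N|\leq n$ and $\bar C^+(v)\geq R$ for all $v\in\N$.

2) \emph{Structure of small cuts.} Let $m(U)=\bar C^+(U)-\lambda(U)$. We claim that every nonempty $U\subseteq\N$ with last node $z$ satisfies $m(U)\geq R$, and that
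\begin{equation}
\label{root}
m(U)<2R\ \Rightarrow\ \bar C^+(z)\geq\lambda(U)+R .
\end{equation}
Let $m^*$ be defined as $m$, with $C^*$ in place of $\bar C$. Consider a nonempty set $T$ of active nodes with last node $y$. Let $Y$ attain the minimum in (\ref{peak}) for $\phi_{C^*}(y)$, and let $T'=T\setminus Y$, so that $y\notin T'$. Every link leaving $T'$ leaves $T$ or enters $Y$. Hence, using (\ref{mm}) at $y$,
\begin{align*}
(C^*)^+(T)&\geq(C^*)^+(y)+(C^*)^+(T')-(C^*)^-(Y)\\
&\geq R+\lambda(Y)+(C^*)^+(T').
\end{align*}
As such, $m^*(T)\geq R+m^*(T')$, where $m^*(\emptyset)=0$. By induction on $|T|$, we get $m^*(T)\geq R$. Moreover, $m^*(T)<2R$ forces $T'=\emptyset$, in which case $(C^*)^+(y)\geq\lambda(T)+R$.

Now let $T$ be the set of active nodes in $U$, so that $\lambda(T)=\lambda(U)$. If $T=\emptyset$, then the claim follows from $\bar C^+(z)\geq R$. Otherwise, every link that leaves $T$ and is open under $C^*$ also leaves $U$. If $z\notin T$, this gives $m(U)\geq m^*(T)+\bar C^+(z)\geq2R$. If $z\in T$, then $m(U)\geq m^*(T)$ and $z=y$. The claim follows in both cases.

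3) \emph{A node common to all violated cuts.} Call $U\subseteq\N$ \emph{deficient} if $m(U)<\rho|U|$, that is, if $U$ violates (\ref{gale}) for the supplies $\lambda_v+\rho$. If no set is deficient, then a flow with these supplies satisfies (\ref{lp}), and we return it.

Otherwise, consider any deficient $U$, and let $\beta(U)$ be the available capacity that leaves $U$ from nodes other than its last node. Since $R\leq m(U)<\rho n<2R$, Step 2 implies
\begin{gather}
\label{bypass}
\beta(U)\leq m(U)-R<\rho|U|-R,\\
\label{deficit}
\rho|U|-m(U)\leq\rho n-R=R-\rho .
\end{gather}
Let $U_0$ be a deficient set whose last node $z$ is as early as possible. It can be found by one minimum cut computation for each initial segment of the node order. We claim that every deficient set contains $z$.

For the sake of contradiction, let $U_1$ be deficient with $z\notin U_1$. The last node of $U_1$ is later than $z$, so $J=U_0\cap U_1$ contains the last node of neither set. Every link leaving $J$ leaves $U_0$ or $U_1$. Hence, due to (\ref{bypass}),
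\begin{align*}
m(J)\leq\bar C^+(J)&\leq\beta(U_0)+\beta(U_1)\\
&<\rho(n+|J|)-2R<\rho|J| .
\end{align*}
As such, $J$ is nonempty and deficient, and all of its nodes are earlier than $z$. This contradicts the choice of $U_0$.

4) \emph{The allocation.} Add an auxiliary link of capacity $R-\rho$ from $z$ to a destination. By (\ref{deficit}) and Step 3, condition (\ref{gale}) now holds for the supplies $\lambda_v+\rho$. Compute a flow with these supplies, and let $C$ be its restriction to the original links. Every remaining $v\neq z$ satisfies (\ref{lp}), and hence $\phi_C(v)+\rho\leq C^+(v)$. For $z$, we sum the flow conservation over $U_0$, and then use (\ref{bypass}) and (\ref{peak}):
\begin{align*}
C^+(z)&\geq\lambda(U_0)+C^-(U_0)+\rho|U_0|-(R-\rho)-\beta(U_0)\\
&\geq\lambda(U_0)+C^-(U_0)+\rho\ \geq\ \phi_C(z)+\rho .
\end{align*}
The deleted nodes are inactive under $C$. Hence, $\sm(C)\geq\rho$ by Lemma \ref{mono}.

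5) \emph{Choice of $R$.} If $\gamma=0$, then any balanced flow is an optimal allocation. Otherwise, run the procedure for $R=\frac{i\gamma}{n(n+1)}$ with $i=n+1,\dots,n(n+1)$. Discard the runs that find no flow, evaluate the others by Lemma \ref{mono}, and return the best one. By Theorem \ref{lpthm} and (\ref{chain}), it suffices to compare the output with allocations $C^*$ such that $\gamma/n\leq\sm(C^*)\leq\gamma$. For any such $C^*$, one of the runs has $\frac{n+1}{n+2}\sm(C^*)\leq R\leq\sm(C^*)$. That run yields a margin of at least $2\sm(C^*)/(n+2)$.
\end{proof}

The next result shows that no efficient use of (\ref{peak}) at further nodes, nor any other efficient method, improves the leading constant.

\begin{theorem}
\label{hardm}
Let $\epsilon\in(0,1)$. Unless P\,=\,NP, no polynomial-time algorithm has ratio $n/2-n^\epsilon$, for all large $n$, for $\sm$ or for $\rmon$ on acyclic networks with multiple origins. For networks with one origin, the same holds with $n/3-n^\epsilon$.
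\end{theorem}
\begin{proof}
Let the outgoing links of $a$ and $b$ lead to a destination. For the first claim, make each $x\in X$ an origin with inflow $d_x$, and let $k=2$. For the second claim, add an origin with inflow $D$, a link of capacity $d_x$ to each $x\in X$, and a link of capacity $1$ to the destination, and let $k=3$. Both instances are completions in which all nodes are essential, so $\rmon=\sm$. If $I$ is an independent set of $j$ vertices, then the argument leading to (\ref{yes}) gives $\sm(C^I)\geq1$.

Let $C$ be non-revealing with $\rho=\min\{\sm(C),1\}>0$, and apply Lemma \ref{core}. Keep $f$ upstream of $X$ and on the links leaving the feeders, put $g^a$ on the links leaving the probes, put $y^a_w$ on each link $(w,a)$, and put zero elsewhere. This is a preflow, so Lemma \ref{mono} gives $y^a(W)\leq d_a+1$. Similarly, $y^b(W)\leq d_b+1$. Since $\nu(X)\geq D+2-k$, (\ref{gain}) implies $M\rho\leq k$. As $M\geq4$, we obtain $\sm(C)\leq k/M$.

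For a sufficiently large $M$ chosen as in the proof of Theorem \ref{hard}, we have $1\leq n/k-n^\epsilon<M/k$. Hence, an algorithm with the stated ratio returns a revealing allocation exactly when $H$ has an independent set of $j$ vertices.
\end{proof}

\subsection{The Minimal Reduction Problem}

Finally, we show that the cost of making a network safe is much harder to approximate than the margin.

\begin{theorem}
\label{minred}
Let $\kappa$ be a positive integer. Unless P\,=\,NP, no polynomial-time algorithm always returns a safe allocation whose cost $\one(\bar C-C)$ is within a factor $2^{n^\kappa}$ of the minimum. This holds for acyclic networks with one origin, one destination, and capacities written in binary. It also holds with m-safe in place of safe.
\end{theorem}
\begin{proof}
Given a simple graph $H=(W,F)$ with $|W|=2k$ and an integer $\ell\leq|F|$, it is NP-complete to decide whether some $A\subseteq W$ with $|A|=k$ has $\cut(A)\leq\ell$ \cite{GJS76}. Here, $\cut(A)$ counts the edges with exactly one end in $A$.

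Let $L=2|F|+1$ and $D=2kL$. Create a feeder with demand $L-\deg(w)$ for each vertex $w$, and a feeder with demand $2$ for each edge. The demands sum to $D$. An origin with inflow $D$ has a link to each feeder, with capacity equal to the demand of that feeder. Each feeder has a link to its vertex, or to each end of its edge, with capacity
\[
Z=D+2kD\cdot2^{n^\kappa},
\]
where $n=4k+|F|+3$. Each $w\in W$ has links of capacity $D$ to two nodes $a$ and $b$, and each of these has a link of capacity $kL+\ell$ to the destination. An even split at every $w$ gives a balanced flow. For any $A\subseteq W$, the feeders with a link into $A$ have total demand
\begin{equation}
\label{load}
L|A|+\cut(A).
\end{equation}

Suppose that $|A|=k$ and $\cut(A)\leq\ell$. Close the links from $A$ to $b$ and from $W\setminus A$ to $a$, at a cost of $2kD$. The inflow of each feeder is at most its demand, and all paths from the feeders to $a$ and $b$ have two links. Hence, by (\ref{load}), the inflows of $a$ and $b$ never exceed $kL+\ell$ under any policy. No other node can be overloaded, so this allocation is safe.

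Conversely, let $C$ be m-safe with cost at most $Z-D$. Then the links leaving the origin are not reduced, and every link leaving a feeder retains a capacity of at least $D$. By Lemma \ref{mono}, $C_{wa}+C_{wb}\geq L+\deg(w)$ for all $w\in W$. Let $W_a$ be the intersection of $W$ with a set that attains the minimum in (\ref{peak}) for $a$. That set either contains the origin, or pays at least the demand of each feeder with a link into $W_a$. In both cases,
\[
L|W_a|+\cut(W_a)+\sum_{w\notin W_a}C_{wa}\leq\phi_C(a)\leq kL+\ell .
\]
In particular, $|W_a|\leq k$. Define $W_b$ in the same way, and let $W_0=W\setminus(W_a\cup W_b)$. Adding the two inequalities gives
\begin{multline*}
L(|W_a|+|W_b|+|W_0|)+\cut(W_a)+\cut(W_b)\\
+\sum_{w\in W_0}\deg(w)\leq2kL+2\ell .
\end{multline*}
Since $L>2\ell$, the sets $W_a$ and $W_b$ are disjoint, and the first term is $2kL$. The other terms count twice each edge that lies neither inside $W_a$ nor inside $W_b$, so there are at most $\ell$ such edges. Hence, any $A$ with $|A|=k$ and $W_a\subseteq A\subseteq W\setminus W_b$ has $\cut(A)\leq\ell$.

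Consequently, an algorithm with the stated ratio returns a cost of at most $Z-D$ exactly when the required set $A$ exists.
\end{proof}

\section{Conclusions and Future Work}
\label{conclusion}
In this paper, we determined how far the capacity allocation method of \cite{YRD16} can be improved in the worst case on acyclic networks, assuming P\,$\neq$\,NP. Against all local routing policies, the best polynomial-time ratio for the safety margin and for the resilience is asymptotic to $n$, and the pruned linear program attains it. Against monotone policies, the best ratio for the safety margin over networks with any number of origins is asymptotic to $n/2$. The difference comes from surges, which depend on the unit link delays and the empty initial state of the model. The exact minimal reduction problem does not admit even an exponential ratio.

Two leading constants remain open under monotone routing. For the safety margin with a single origin, our results place the constant between $1/3$ and $1/2$. For the resilience with multiple origins, they place it between $1/2$ and $1$. Another direction is to identify the topologies on which optimal allocations can be computed efficiently.

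\end{document}
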